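\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,parskip,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\loss}{\overline{\mathcal{L}}}
\newcommand{\proj}{\mathcal{P}_\Theta}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Heavy-tailed Streaming Estimation via Markov's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsai, Prasad, Balakrishnan and Ravikumar showed that clipped stochastic gradient descent, run on one sample at a time, concentrates exponentially around the minimizer of a smooth and strongly convex risk. The gradient noise needs only a finite variance, which may grow with the distance to the minimizer. We give a short, self-contained proof. A pointwise inequality shows that a bounded potential grows slowly in expectation, and one application of Markov's inequality gives the theorem. The proof covers the original step sizes and clipping levels and lowers the constant in the error bound from $100$ to $5$. We also make explicit two conditions that the original proof uses for constrained problems, and show that neither can be dropped.
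\end{abstract}

\section{Introduction}

An estimator that reads heavy-tailed data once, and stores only its current iterate, has no chance to go back and remove outliers. Tsai et al.~\cite{tsai} proved that gradient clipping is protection enough. With batch size one and $O(1/t)$ step sizes, \texttt{clipped-SGD} reaches error $O(\sqrt{\log(1/\delta)/N})$ from $N$ samples with probability $1-\delta$, up to a lower-order initialization term.

Their proof is long because of a circularity. The clipped noise is well behaved only while the iterate is near the minimizer, and the iterate stays there only while the noise is well behaved. They unroll the squared error, split the clipped noise into a bias and a centered part, apply Freedman's inequality to two martingales, and bound six terms inside an induction over time. This suggests a question:
\begin{center}
\emph{Can the theorem be proved like a bound in expectation, by examining a single step?}
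\end{center}
It can. Let $z_t$ be the error measured in units of the longest step the algorithm can take. We show that the expectation of
\[
\exp\Big(\min\Big\{\sqrt{1+\|z_t\|^2},\ 5\log(2/\delta)\Big\}\Big)
\]
barely increases from one step to the next. The minimum breaks the circularity: below the cap the iterate is near the minimizer, and at the cap the potential cannot increase.

The contributions are the following.
\begin{itemize}
\item We prove Theorem~1 of~\cite{tsai} with no bias--variance decomposition, martingale inequality, stopping time, union bound or induction on a good event.
\item The same proof gives smaller constants, in the theorem and in its consequences for mean estimation and linear regression. It also allows a small nonzero gradient at a constrained minimizer.
\end{itemize}

\subsection{Related Work}

\paragraph{Heavy-tailed stochastic optimization.}
The analysis in~\cite{tsai} builds on Gorbunov et al.~\cite{gorbunov}, whose bounds on the bias and variance of a clipped gradient it imports. Das et al.~\cite{das} sharpen the dependence on the noise covariance by an iterated PAC-Bayes argument, with other hyper-parameters and an extra $\log\log N$ term. Nguyen et al.~\cite{nguyen} bound a moment generating function directly, as we do, for convex and nonconvex objectives. They keep the decomposition of the noise and an induction. Liu~\cite{liu} and Jiang et al.~\cite{jiang} bound the objective value at the last iterate for other step-size schedules. Appendix~\ref{app:related} compares the arguments.

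\paragraph{Heavy-tailed mean estimation.}
Bounding the exponential of a truncated observation by a quadratic in the raw observation is Catoni's idea~\cite{catoni}. Exponentiating a smoothed norm to obtain dimension-free bounds is the method of Pinelis~\cite{pinelis}, who uses $\cosh\|\cdot\|$. Whitehouse et al.~\cite{whitehouse} apply that method to sums of norm-truncated vectors. Our Lemma~\ref{lem:step} combines the two ideas in a pointwise inequality.

\paragraph{Exponential Lyapunov functions.}
Exponential drift arguments are classical~\cite{hajek}, and Law et al.~\cite{law} apply them to the unsquared error of SGD. Our cap is a form of the familiar device of stopping a Lyapunov function when it leaves a level set~\cite{kushner}. Chen et al.~\cite{chen} localize with indicator functions to treat multiplicative noise. Our rescaling and cap correspond, up to constants, to the induction hypothesis of~\cite{tsai}. What we add is a way of combining these ideas that reduces the theorem to one step.

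\section{Background and Problem Formulation}
\label{sec:background}

We use the setting of~\cite{tsai}. All norms are Euclidean. Let $\Theta\subseteq\R^p$ be closed and convex, with projection $\proj$. The loss $\loss(\theta,x)$ and the risk $\risk(\theta)=\E_{x\sim P}\,\loss(\theta,x)$ are convex and differentiable in $\theta$ on a neighborhood of $\Theta$, and $\E_{x\sim P}\nabla\loss(\theta,x)=\nabla\risk(\theta)$. The target is the minimizer $\theta^*$ of $\risk$ over $\Theta$. There are constants $0<\tau_\ell\le\tau_u$ and $\alpha,\beta\ge0$ such that, for all $\theta,\theta'\in\Theta$,
\begin{gather}
\frac{\tau_\ell}{2}\|\theta-\theta'\|^2
\le\risk(\theta)-\risk(\theta')-\ip{\nabla\risk(\theta')}{\theta-\theta'}
\le\frac{\tau_u}{2}\|\theta-\theta'\|^2,\label{eq:reg}\\
\E_{x\sim P}\|\nabla\loss(\theta,x)-\nabla\risk(\theta)\|^2
\le\alpha\|\theta-\theta^*\|^2+\beta.\label{eq:noise}
\end{gather}

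Two further conditions concern the constraint. In the second, $\lambda$ is the clipping level.
\begin{itemize}
\item[(A)] Either $\Theta$ has nonempty interior, or \eqref{eq:reg} holds on all of $\R^p$.
\item[(B)] $\|\nabla\risk(\theta^*)\|\le\lambda/4$.
\end{itemize}
Both are automatic if $\Theta=\R^p$, or more generally if $\theta^*$ is interior to $\Theta$. They are not printed in Theorem~1 of~\cite{tsai}, but its proof uses stronger versions of both. It applies a coercivity lemma for functions that are smooth and strongly convex on $\R^p$. It also uses $\|\nabla\risk(\theta)\|\le\tau_u\|\theta-\theta^*\|$, which presupposes $\nabla\risk(\theta^*)=0$. Appendix~\ref{app:examples} shows that the printed statement is false if either condition is omitted.

\section{Main Results}

Let $\clip(g,\lambda)=\min\{1,\lambda/\|g\|\}\,g$, with $\clip(0,\lambda)=0$. This is the projection of $g$ onto the ball of radius $\lambda$ about the origin.

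\begin{algorithm}[H]
\caption{\texttt{clipped-SGD}, as in~\cite{tsai}.}
\label{alg}
\textbf{Input:} $\theta^1\in\Theta$, step sizes $\eta_t$, clipping level $\lambda$, independent samples $x_1,\dots,x_N\sim P$.
\begin{algorithmic}[1]
\For{$t=1,\dots,N$}
\State $\theta^{t+1}\gets\proj\big(\theta^t-\eta_t\,\clip(\nabla\loss(\theta^t,x_t),\lambda)\big)$
\EndFor
\end{algorithmic}
\textbf{Output:} $\theta^{N+1}$.
\end{algorithm}

\begin{theorem}[Streaming heavy-tailed optimization]
\label{thm:main}
Let $\delta\in(0,2e^{-1})$, $K=\log(2/\delta)$ and $C_1\ge1$. Choose
\begin{equation}
\label{eq:params}
\gamma\ge20\max\Big\{\frac{\tau_u}{\tau_\ell},\frac{5\alpha}{\tau_\ell^2}\Big\}K+1,\quad
\eta_t=\frac1{\tau_\ell(t+\gamma)},\quad
\lambda=C_1\sqrt{\frac{\tau_\ell^2\gamma(\gamma-1)\|\theta^1-\theta^*\|^2}{K^2}+\frac{(N+\gamma)\beta}{K}}.
\end{equation}
Under the assumptions of Section~\ref{sec:background}, including (A) and (B), the output of Algorithm~\ref{alg} satisfies, with probability at least $1-\delta$,
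\begin{equation}
\label{eq:bound}
\|\theta^{N+1}-\theta^*\|\le5C_1\left(\frac{\gamma\|\theta^1-\theta^*\|}{N+\gamma}
+\frac1{\tau_\ell}\sqrt{\frac{\beta\log(2/\delta)}{N+\gamma}}\right).
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:proof}.

\paragraph{Remarks:}
a) Theorem~1 of~\cite{tsai} is the case $\gamma=144\max\{\tau_u/\tau_\ell,\,96\alpha/\tau_\ell^2\}K+1$, with the same $\eta_t$ and $\lambda$, and with $100C_1$ in place of $5C_1$.

b) If $\beta>0$, then (B) holds once $N\ge16K\|\nabla\risk(\theta^*)\|^2/\beta$. For such $N$ the theorem covers minimizers on the boundary at which the gradient does not vanish.

\section{Consequences for Heavy-tailed Parameter Estimation}

Both applications in~\cite{tsai} inherit the smaller constants. Here $\Theta=\R^p$, and $K,\eta_t,\lambda$ are as in Theorem~\ref{thm:main}.

\subsection{Heavy-tailed Mean Estimation}

Let $P$ have mean $\theta^*$ and covariance $\Sigma$, and let $\loss(\theta,x)=\frac12\|x-\theta\|^2$.

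\begin{corollary}
\label{cor:mean}
For every $\gamma\ge20K+1$, the bound \eqref{eq:bound} holds with probability at least $1-\delta$, where $\tau_\ell=1$ and $\beta=\tr(\Sigma)$.
\end{corollary}

\subsection{Heavy-tailed Linear Regression}

Let $y=\ip{x}{\theta^*}+w$ and $\loss(\theta,(x,y))=\frac12(y-\ip{x}{\theta})^2$. The covariate $x$ is centered, its covariance $\Sigma$ has extreme eigenvalues $0<\tau_\ell\le\tau_u$, and $\E\ip{x}{v}^4\le C_4(\E\ip{x}{v}^2)^2$ for all $v$. The noise $w$ is independent of $x$, with mean zero and variance $\sigma^2$.

\begin{corollary}
\label{cor:reg}
For every $\gamma\ge100C_4p(\tau_u/\tau_\ell)^2K+1$, the bound \eqref{eq:bound} holds with probability at least $1-\delta$, where $\beta=p\sigma^2\tau_u$.
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

There are three steps: (i) rescaling the update rule, (ii) a pointwise inequality for clipping, and (iii) capping the potential.

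\paragraph{Notations:}
If $\lambda=0$, then $\theta^1=\theta^*$ and the iterates never move, so assume $\lambda>0$. Note that $K>1$ and $\gamma>21$. With $\eta_0=1/(\tau_\ell\gamma)$, put
\[
z_t=\frac{\theta^t-\theta^*}{\lambda\eta_{t-1}},\qquad
m_t=\frac{\nabla\risk(\theta^t)}{\lambda},\qquad
\xi_t=\frac{\nabla\loss(\theta^t,x_t)-\nabla\risk(\theta^t)}{\lambda},\qquad
h_t=\clip(m_t+\xi_t,1)-m_t.
\]
Thus $\xi_t$ is the noise before clipping, with $\E[\xi_t\mid\theta^t]=0$, and $h_t$ is the noise after clipping. Let $\phi(z)=\sqrt{1+\|z\|^2}$. This function is $1$-Lipschitz and increases with $\|z\|$.

\paragraph{(i) Rescaling the update rule:}
We start from a textbook fact about exact gradient steps. Appendix~\ref{app:contraction} has its short proof.

\begin{lemma}
\label{lem:contraction}
On $\Theta$, the map $\nabla\risk$ is $\tau_u$-Lipschitz, and the map $\theta\mapsto\theta-\eta\nabla\risk(\theta)$ is $(1-\eta\tau_\ell)$-Lipschitz for $0<\eta\le1/\tau_u$.
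\end{lemma}

Write $T_t(\theta)=\theta-\eta_t\nabla\risk(\theta)$. Since $\eta_t\le1/\tau_u$, this map has Lipschitz constant $1-\eta_t\tau_\ell=\eta_t/\eta_{t-1}$. The update is $\theta^{t+1}=\proj(T_t(\theta^t)-\lambda\eta_th_t)$, and first-order optimality gives $\theta^*=\proj(T_t(\theta^*))$. Projections onto closed convex sets are $1$-Lipschitz, so
\begin{equation}
\label{eq:walk}
\|z_{t+1}\|\le\|u_t-h_t\|,\qquad\text{where}\quad
u_t=\frac{T_t(\theta^t)-T_t(\theta^*)}{\lambda\eta_t}\quad\text{satisfies}\quad\|u_t\|\le\|z_t\|.
\end{equation}

\paragraph{(ii) A pointwise inequality for clipping:}
The next lemma bounds the effect of the clipped noise by a quadratic in the unclipped noise, whose first two moments we control.

\begin{lemma}
\label{lem:step}
Let $u,m,\xi\in\R^p$ with $\|m\|\le\frac12$, and let $h=\clip(m+\xi,1)-m$. Then
\[
e^{\phi(u-h)}\le e^{\phi(u)}\Big(1-\frac{\ip{u}{\xi}}{\phi(u)}+2\|\xi\|^2\Big).
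\]
\end{lemma}

\begin{proof}
Clipping projects onto the unit ball, which contains $m$. Hence
\[
\|h\|\le\min\{\|\xi\|,\tfrac32\},\qquad
\|\xi-h\|=(\|m+\xi\|-1)_+\le(\|\xi\|-\tfrac12)_+\le\tfrac12\|\xi\|^2.
\]
Let $\Delta=\phi(u-h)-\phi(u)$. By concavity of the square root, and because $\phi(u)\ge\max\{1,\|u\|\}$,
\[
\Delta\le\frac{-2\ip{u}{h}+\|h\|^2}{2\phi(u)}
\le-\frac{\ip{u}{\xi}}{\phi(u)}+\|\xi-h\|+\frac{\|h\|^2}{2}
\le-\frac{\ip{u}{\xi}}{\phi(u)}+\|\xi\|^2.
\]
Also $|\Delta|\le\|h\|\le\frac32$, so the exponential series gives
$e^\Delta-1-\Delta\le\frac49(e^{3/2}-\frac52)\Delta^2\le\Delta^2\le\|\xi\|^2$.
Adding the last two bounds proves the lemma.
\end{proof}

\paragraph{(iii) Capping the potential:}
Define
\[
V_t=\exp\big(\min\{\phi(z_t),5K\}\big),\qquad
\nu_t=25K^2\alpha\eta_{t-1}^2+\beta/\lambda^2.
\]
We claim that
\begin{equation}
\label{eq:drift}
\E[V_{t+1}\mid\theta^t]\le(1+2\nu_t)V_t.
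\end{equation}
If $\phi(z_t)\ge5K$, then $V_{t+1}\le e^{5K}=V_t$ and the claim holds. Otherwise $\|\theta^t-\theta^*\|\le5K\lambda\eta_{t-1}$. Then (B), Lemma~\ref{lem:contraction} and \eqref{eq:noise} give
\[
\|m_t\|\le\frac14+\frac{5K\tau_u}{\tau_\ell\gamma}\le\frac12,\qquad
\E\big[\|\xi_t\|^2\mid\theta^t\big]\le\nu_t.
\]
The vectors $u_t$ and $m_t$ are functions of $\theta^t$, so the linear term in Lemma~\ref{lem:step} has conditional mean zero. With \eqref{eq:walk}, this yields the claim:
\[
\E[V_{t+1}\mid\theta^t]\le\E\big[e^{\phi(u_t-h_t)}\mid\theta^t\big]
\le(1+2\nu_t)e^{\phi(u_t)}\le(1+2\nu_t)e^{\phi(z_t)}=(1+2\nu_t)V_t.
\]

It remains to insert the parameters \eqref{eq:params}. Since $\sum_{k\ge0}(\gamma+k)^{-2}\le1/(\gamma-1)$,
\[
\sum_{t=1}^N\nu_t\le\frac{25K^2\alpha}{\tau_\ell^2(\gamma-1)}+\frac{N\beta}{\lambda^2}\le\frac K4+K,
\qquad
\phi(z_1)\le\sqrt{1+\frac{\gamma K^2}{\gamma-1}}\le\frac{3K}2.
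\]
Taking expectations in \eqref{eq:drift} gives $\E V_{N+1}\le\exp(\phi(z_1)+2\sum_t\nu_t)\le e^{4K}$. By Markov's inequality,
\[
\Pr\big(\|z_{N+1}\|\ge5K\big)\le\Pr\big(V_{N+1}\ge e^{5K}\big)\le e^{-K}=\delta/2.
\]
Outside this event,
\[
\|\theta^{N+1}-\theta^*\|\le5K\lambda\eta_N
=\frac{5C_1}{N+\gamma}\sqrt{\gamma(\gamma-1)\|\theta^1-\theta^*\|^2+\frac{(N+\gamma)\beta K}{\tau_\ell^2}},
\]
and \eqref{eq:bound} follows from $\sqrt{a+b}\le\sqrt a+\sqrt b$. \qed

\section{Conclusion and Future Direction}

The high-probability guarantee of~\cite{tsai} follows from a one-step bound on the expectation of a bounded potential. Our argument sees the noise only through $\E\|\xi_t\|^2$, so, like the original theorem, it pays $\tr(\Sigma)\log(1/\delta)$ in mean estimation. It would be interesting to know whether a potential adapted to the covariance gives an equally short proof of the finer rates of~\cite{das}.

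\appendix

\section{Organization}
Appendix~\ref{app:related} compares proof techniques, and Appendix~\ref{app:examples} shows why (A) and (B) are needed. Appendices~\ref{app:contraction} and~\ref{app:cor} prove Lemma~\ref{lem:contraction} and the corollaries.

\section{Related Work: Additional Details}
\label{app:related}

An analysis of \texttt{clipped-SGD} on an unbounded domain has to account for clipping, prove concentration, and keep the iterates where the first two arguments apply. Table~\ref{tab} lists how the closest proofs do so. The two elementary estimates that open the proof of Lemma~\ref{lem:step} are pointwise versions of the usual moment bounds~\cite{gorbunov,jiang}. The first appears in this form in~\cite{jiang}, which also uses the standard fixed-point description of a constrained minimizer.

\begin{table}[H]
\centering\small
\begin{tabular}{lp{3.4cm}p{4.6cm}p{3.3cm}}
\toprule
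Proof & Clipping & Concentration & Localization\\
\midrule
Tsai et al.~\cite{tsai} & bias and centered noise bounded separately & Freedman's inequality for two martingales & truncated errors and induction\\
Nguyen et al.~\cite{nguyen} & as above & supermartingale with adaptive weights, Ville's inequality & induction\\
Jiang et al.~\cite{jiang} & as above & Freedman's inequality and a tail bound for a sum of squares & stopping time\\
This paper & Lemma~\ref{lem:step} & Markov's inequality & cap on the potential\\
\bottomrule
\end{tabular}
\caption{Ingredients of the proofs. The two middle rows prove different theorems, about objective values without strong convexity, and are listed for their technique.}
\label{tab}
\end{table}

\section{Conditions (A) and (B) Cannot Be Dropped}
\label{app:examples}

Write $\theta=(a,b)\in\R^2$ and use exact gradients, so that $\alpha=\beta=0$. For $M>0$, consider
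\[
\Theta=\{b=0\},\quad\risk=\tfrac12(a+Mb)^2
\qquad\text{and}\qquad
\Theta=\{b\ge0\},\quad\risk=\tfrac12(a^2+b^2)+Mb.
\]
In both problems $\theta^*=0$, and \eqref{eq:reg} holds on $\Theta$ with $\tau_\ell=\tau_u=1$. The first satisfies (B) and the second satisfies (A). Start at $\theta^1=(1,0)$ with the parameters of~\cite{tsai}. Then $\gamma$ and $\lambda$ depend on neither $M$ nor $N$.

At a point $(a,0)$ with $0<a\le1$, the gradient has first coordinate $a$ and second coordinate at least $Ma$. The first coordinate of the clipped gradient therefore lies in $[0,\min\{a,\lambda/M\}]$. Since $\eta_t<1$, every iterate has the form $(a_t,0)$ with $0<a_t\le1$, and $a_{N+1}\ge1-N\lambda/M$. Choose $N$ with $100C_1\gamma/(N+\gamma)<\frac12$, and then $M\ge2N\lambda$. The error is at least $\frac12$, which violates \eqref{eq:bound} even with the constant $100$.

\section{Proof of Lemma~\ref{lem:contraction}}
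\label{app:contraction}

By (A), inequality \eqref{eq:reg} holds on a convex set $U\in\{\Theta,\R^p\}$ with nonempty interior. The two maps are the gradients of $f=\risk$ and $f=\frac12\|\cdot\|^2-\eta\risk$. Put $D(a,b)=f(a)-f(b)-\ip{\nabla f(b)}{a-b}$. By \eqref{eq:reg}, $0\le D(a,b)\le\frac M2\|a-b\|^2$ on $U$, with $M=\tau_u$ and $M=1-\eta\tau_\ell$ respectively.

Suppose $U$ contains the closed ball of radius $r>0$ about $c$, and let $\|v\|=\|w\|=r$. Then
\begin{align*}
2\ip{\nabla f(c+v)-\nabla f(c-v)}{w}
&=D(c+w,c-v)-D(c-w,c-v)-D(c+w,c+v)+D(c-w,c+v)\\
&\le M\|v+w\|^2\le4Mr^2.
\end{align*}
Maximizing over $w$ gives $\|\nabla f(c+v)-\nabla f(c-v)\|\le M\|2v\|$. Any segment in the interior of $U$ can be cut into diameters of such balls, so $\nabla f$ is $M$-Lipschitz on the interior. The bound extends to $U$ by continuity, because a differentiable convex function on an open convex set, such as $\risk$, has a continuous gradient~\cite[Corollary~25.5.1]{rockafellar}. \qed

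\section{Proofs of Corollaries}
\label{app:cor}

Conditions (A) and (B) hold because $\Theta=\R^p$.

\subsection{Proof of Corollary~\ref{cor:mean}}
The Hessian of $\risk$ is the identity, and the gradient noise is $\theta^*-x$. Apply Theorem~\ref{thm:main} with $\tau_\ell=\tau_u=1$, $\alpha=0$ and $\beta=\tr(\Sigma)$. \qed

\subsection{Proof of Corollary~\ref{cor:reg}}
The Hessian of $\risk$ is $\Sigma$. With $d=\theta-\theta^*$, the stochastic gradient is $(\ip{x}{d}-w)x$. Its variance is at most its second moment. By Cauchy--Schwarz in the standard basis $e_1,\dots,e_p$, the latter is
\[
\sum_{j=1}^p\E\big[\ip{x}{e_j}^2\ip{x}{d}^2\big]+\sigma^2\tr(\Sigma)
\le C_4\,\tr(\Sigma)\,d^\top\Sigma d+\sigma^2\tr(\Sigma)
\le C_4p\tau_u^2\|d\|^2+p\sigma^2\tau_u.
\]
Apply Theorem~\ref{thm:main} with $\alpha=C_4p\tau_u^2$ and $\beta=p\sigma^2\tau_u$. Since $C_4\ge1$, the maximum in \eqref{eq:params} equals $5\alpha/\tau_\ell^2$. \qed

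\end{document}
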